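\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf On the Exact Scope of an Impossibility Theorem for Measuring Divisiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A platform for online deliberation may want to tell its users which of the proposals they have ranked divide them most. Endriss showed that no method for doing so can be anonymous and neutral, treat clones consistently, and pass over proposals whose rank is undisputed. For any number $m\geq 3$ of proposals, we determine exactly the profiles at which these requirements conflict, and we give a polynomial-time method that meets them at all other profiles. In particular, for a fixed number of agents the impossibility holds if and only if that number is even. We also list all inconsistent combinations of Endriss's ten axioms, and we strengthen his impossibility theorem for methods based on a neutral profile index. Finally, suppose that the set of proposals may vary, and that whether a proposal is selected is unaffected by doubling the electorate or by cloning another proposal. Then even the weak form of the requirement on undisputed ranks, together with the other three requirements, leaves only the method that always selects everything.
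\end{abstract}

\section{Introduction}

When citizens rank policy proposals on a participatory platform, their rankings reveal not only what they want but also where they disagree. \citet{NavarreteEtAl2024} used data of this kind to study which proposals are \emph{divisive}. \citet{Endriss2025} then asked what properties a method for selecting the most divisive proposals should have, and found that natural requirements clash.\footnote{Numbers, attributions and comparisons refer to the version of December 2025. A later version, which includes a list of errata, accompanies a paper at ADT-2026. We restate every axiom we use, and our proofs rely on no result from either version.}

His final impossibility result (Theorem~7) says that, with three or more proposals, no such method satisfies Anonymity, Neutrality, \emph{Clone Consistency} and \emph{Position Unanimity}. Clone Consistency asks for similar treatment of proposals that everyone ranks next to each other. Position Unanimity forbids selecting a proposal that everyone ranks in the same position, unless all rankings coincide.

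The proof uses a single profile, in which two agents report $abc$ and $cba$. It therefore leaves open how far the problem extends. At which other profiles do the axioms conflict? Can one method satisfy them at all remaining profiles? And is anything gained by weakening Position Unanimity? We answer the first two questions completely, and the third under additional assumptions.

\paragraph{Related work.}
The model and the first ten axioms below are due to \citet{Endriss2025}, whose symmetry argument we extend to prove the negative half of our main theorem. \citet{ColleyEtAl2023} analyse specific measures of divisiveness, \citet{OuaguenouniEtAl2026} study how to elicit the information needed to compute such measures, and \citet{DelemazureEtAl2024} study the selection of conflicting pairs of proposals.

That Anonymity and Neutrality force ties for some electorate sizes is a classical theme in voting \citep{Moulin1983,BubboloniGori2015}. \citet{Xia2022,Xia2024} constructs voting rules that avoid ties at every profile where this is possible. We adopt his profile-by-profile standard of optimality, and our tie-breaking step is a simple instance of his idea of breaking ties canonically. The aim of listing all impossibilities within a given stock of axioms follows \citet{GeistEndriss2011}.

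Clones were introduced by \citet{Tideman1987}. \citet{ElkindEtAl2012} describe the structure of the clone sets of a profile, and \citet{ElkindEtAl2010} study cloning as a means of manipulating elections. Our last proof uses cloning in a similar way, to shift positions.

\paragraph{Contribution.}
We prove four theorems. The first three concern a fixed set of $m\geq3$ proposals.

Our main result, Theorem~\ref{thm:main}, is the exact form of Endriss's impossibility. We describe an explicit class of \emph{balanced} profiles. Every anonymous, neutral and clone-consistent method violates Position Unanimity at each of them, and one such method, computable in polynomial time, violates it nowhere else. Hence, for exactly $n$ agents, the four axioms are compatible if and only if $n$ is odd.

Theorem~\ref{thm:list} decides the consistency of every subset of the ten axioms. It shows that the impossibility persists if Anonymity is replaced by Inversion Invariance (exactly when $m\neq4$), or if Position Unanimity is replaced by Pareto Efficiency (exactly when $m\geq4$).

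Theorem~\ref{thm:index} strengthens Endriss's Theorem~6 under the same hypothesis. A method based on a neutral profile index can never rule out a proposal on the sole basis of which proposals each agent ranks above it.

Theorem~\ref{thm:weak} concerns Weak Position Unanimity, under which, as Endriss notes, the method that always selects everything escapes the impossibility. We show that it is the only method to do so if the set of proposals may vary and we add Homogeneity and one half of Tideman's independence of clones.

\paragraph{Paper overview.}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:classes} introduces balanced profiles. Section~\ref{sec:axioms} states the axioms and some basic facts about them. The four theorems are proved in Section~\ref{sec:results}.

\section{The Model}\label{sec:model}

This section fixes our notation, which follows that of \citet{Endriss2025}.

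\paragraph{Notation and terminology.}
Unless stated otherwise, $X$ is a fixed set of $m\geq3$ \emph{proposals}. We write $X!$ for the set of strict rankings of $X$, and we list rankings from best to worst. A \emph{profile} is a map $R:N\to X!$, where the \emph{electorate} $N\subset\mathbb N$ is finite and nonempty, and $R_i$ is the ranking of agent~$i$. The union of two profiles with disjoint electorates is written $R\oplus R'$. The \emph{inversion} of a profile is obtained by reversing every ranking. A profile is \emph{unanimous} if it contains only one distinct ranking, and \emph{perfectly uniform} if it contains all $m!$ rankings equally often.

Relative to a profile $R$, a proposal is \emph{fixed} if it has the same position in every ranking, and \emph{dominated} if some other proposal is ranked above it by all agents. Two distinct proposals are \emph{clones} if they are adjacent in every ranking. A permutation $\sigma$ of $X$ acts on profiles by renaming proposals. It is a \emph{symmetry} of $R$ if every ranking occurs as often in $\sigma(R)$ as in~$R$.

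\paragraph{Selection functions.}
Our object of study is the following.

\begin{definition}
A \textbf{divisiveness selection function} (DSF) $\Delta$ assigns a nonempty set $\Delta(R)\subseteq X$ to every profile $R$. It is \textbf{trivial} if $\Delta(R)=X$ for all~$R$.
\end{definition}

\paragraph{Examples.}
The \emph{rank variance} of a proposal is the variance of its positions across the agents \citep{ColleyEtAl2023}, and maximising it gives a DSF. For a second example, let $\delta$ be a \emph{profile index}, i.e., a real-valued function on profiles, such as a measure of polarisation. It is \emph{neutral} if $\delta(\sigma(R))=\delta(R)$ for all $R$ and $\sigma$. Let $R^{\hat x}$ be the profile in which every agent of $R$ has moved $x$ to the top. The \emph{profile-index-based DSF} induced by $\delta$ is
\[
\Delta_\delta(R)=\argmin_{x\in X}\ \delta(R^{\hat x}).
\]

\section{Classes of Preference Profiles}\label{sec:classes}

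We now describe the profiles that will turn out to cause the impossibility.

\paragraph{Chains.}
Given a profile, join two proposals by an edge if they are clones, and call the connected components of this graph \emph{chains}. The graph is a subgraph of the path traced by any one agent's ranking. So each chain is a path, and every agent ranks its members consecutively, in one of the two directions of that path. A chain is \emph{free} if it contains no fixed proposal.

\paragraph{Block profiles.}
Profiles without free chains have a very rigid shape.

\begin{definition}
A profile is a \textbf{block profile} if $X$ can be partitioned into \textbf{blocks} of odd size such that each block occupies the same interval of positions in every ranking, and any two agents order each block either identically or in opposite ways.
\end{definition}

\noindent
A block that all agents order identically can be broken into singletons, and we always assume this has been done. The partition is then unique, because a block ends at position $t$ exactly when all agents have the same set of $t$ best proposals. We call the blocks of size at least~3 \emph{reversible} and denote them, from top to bottom, by $K_1,\ldots,K_k$. The fixed proposals are precisely the singleton blocks and the centres of the reversible blocks. The profile is unanimous if and only if $k=0$.

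\begin{proposition}\label{prop:block}
A profile has no free chain if and only if it is a block profile.
\end{proposition}

\begin{proof}
In a block profile, each proposal lies in the same chain as the centre of its block, which is fixed.

Conversely, suppose every chain contains a fixed proposal. Chains are intervals in every ranking, and the order of these intervals is determined by the positions of their fixed members. So each chain occupies the same interval in every ranking. A chain that is ranked in one direction only can be broken into singleton blocks. A chain that is ranked in both directions can have a fixed member only at its centre, so it has odd size and can serve as a block.
\end{proof}

\paragraph{Balanced profiles.}
Given a block profile and a set $J\subseteq\{1,\ldots,k\}$, let $\rho_J$ be the permutation of $X$ that reflects each $K_j$ with $j\in J$ about its centre and leaves all other proposals alone.

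\begin{definition}
A profile is \textbf{balanced} if it is a block profile with $k\geq1$ and every $j\in\{1,\ldots,k\}$ belongs to some set $J$ for which $\rho_J$ is a symmetry of the profile.
\end{definition}

\noindent
After choosing a reference direction for each reversible block, we can encode the ranking of agent $i$ as a vector $v_i\in\{0,1\}^k$. Then $\rho_J$ acts by adding the indicator vector of $J$, modulo~2.

\begin{example}
The profile $(abc,cba)$ is balanced, and so is $(abc\,def,\;cba\,fed)$. The block profile $(abc,abc,cba)$ is not. It is not enough for the agents to be evenly split on each block: take $k=3$ and six agents with the vectors $000$, $100$, $010$, $001$, $111$, $111$. Only one vector occurs twice, so no $\rho_J$ with $J\neq\emptyset$ is a symmetry.
\end{example}

\noindent
There is an efficient test for being balanced. The vector $v_i+v_h$ records the reversible blocks on which agents $i$ and $h$ disagree. Let $M_i$ be the lexicographically sorted list of the vectors $v_i+v_h$ for $h\in N$, with repetitions. Call agent $i$ a \emph{representative} if $M_i$ is lexicographically minimal among these lists. This notion depends neither on the reference directions nor on the names of agents or proposals.

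\begin{proposition}\label{prop:rep}
A block profile with $k\geq1$ is balanced if and only if, for every reversible block, there are two representatives who disagree on it.
\end{proposition}

\begin{proof}
Let $V$ be the multiset of all agents' vectors. We have $M_i=M_h$ if and only if $V+v_i=V+v_h$, that is, $V+(v_i+v_h)=V$. This says that $\rho_J$ is a symmetry, where $J$ indexes the blocks on which $i$ and $h$ disagree. So if two representatives disagree on $K_j$, then $j$ lies in a set $J$ of the required kind.

Conversely, let $\rho_J$ be a symmetry with $j\in J$, and let $i$ be a representative. Some agent $h$ reports $\rho_J(R_i)$. Then $M_h=M_i$, so $h$ is a representative who disagrees with $i$ on~$K_j$.
\end{proof}

\section{Normative Requirements}\label{sec:axioms}

Axioms~1--10 are those of \citet{Endriss2025}. Axioms~11--13 will be used only for Theorem~\ref{thm:weak}. Each axiom is a condition on a DSF $\Delta$ that must hold for all profiles~$R$.

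\paragraph{Basic axioms.}
The first three axioms express impartiality.

\begin{axiom}[Anonymity]
$\Delta(R)$ depends only on how often each ranking occurs in~$R$.
\end{axiom}

\begin{axiom}[Neutrality]
$\Delta(\sigma(R))=\sigma(\Delta(R))$ for every permutation $\sigma$ of~$X$.
\end{axiom}

\begin{axiom}[Uniformity]
If $R$ is perfectly uniform, then $\Delta(R)=X$.
\end{axiom}

\noindent
Under Anonymity and Neutrality, every symmetry of $R$ maps $\Delta(R)$ onto itself.

\paragraph{Unanimity axioms.}
The next three say that agreement is not a sign of divisiveness.

\begin{axiom}[Profile Unanimity]
If $R$ is unanimous, then $\Delta(R)=X$.
\end{axiom}

\begin{axiom}[Position Unanimity]
If $R$ is not unanimous, then $\Delta(R)$ contains no fixed proposal.
\end{axiom}

\begin{axiom}[Weak Position Unanimity]
If $\Delta(R)$ contains a fixed proposal, then $\Delta(R)=X$.
\end{axiom}

\paragraph{Clones.}
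The following axiom says that no unrelated proposal may come between two clones in terms of divisiveness.

\begin{axiom}[Clone Consistency]
If $\Delta(R)$ contains distinct proposals $x$ and $y$ that are not clones, then it contains every clone of~$x$.
\end{axiom}

\begin{proposition}\label{prop:cc}
A DSF satisfies Clone Consistency if and only if every set it returns is a singleton, a pair of clones, or a union of chains. In particular, if such a DSF selects two distinct non-clones at a block profile, then it selects a fixed proposal there.
\end{proposition}

\begin{proof}
Sets of these three kinds clearly meet the condition. Conversely, if $\Delta(R)$ is not a union of chains, then some $x\in\Delta(R)$ has a clone $x'\notin\Delta(R)$. By Clone Consistency, every other member of $\Delta(R)$ is a clone of $x$. But $x$ has at most one clone besides $x'$. The last claim follows from Proposition~\ref{prop:block}.
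\end{proof}

\paragraph{Popularity.}
Two axioms take opposite views on whether popularity should matter.

\begin{axiom}[Inversion Invariance]
$\Delta$ returns the same set for $R$ and for its inversion.
\end{axiom}

\begin{axiom}[Pareto Efficiency]
$\Delta(R)$ contains no dominated proposal.
\end{axiom}

\paragraph{Reinforcement.}
The tenth axiom relates electorates of different sizes.

\begin{axiom}[Uniform Reinforcement]
$\Delta(R\oplus R^U)=\Delta(R)$ for every perfectly uniform profile $R^U$ whose electorate is disjoint from that of~$R$.
\end{axiom}

\noindent
Let $R^\circ$ be the multiset of rankings left after removing from $R$ as many complete copies of $X!$ as possible. For an anonymous DSF $\Delta$, define its \emph{reduction} by $\Delta^\circ(R)=\Delta(R^\circ)$, with $\Delta^\circ(R)=X$ if $R^\circ$ is empty. Splitting off the uniform part of a profile is a familiar device \citep{Saari1999}. Here it shows that, as far as consistency with Axioms~2--9 is concerned, Uniform Reinforcement and Anonymity are interchangeable.

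\begin{proposition}\label{prop:ur}
Uniform Reinforcement implies Anonymity. Conversely, if $\Delta$ is anonymous, then $\Delta^\circ$ satisfies Uniform Reinforcement, Uniformity, and each of Axioms~1--9 that $\Delta$ satisfies.
\end{proposition}

\begin{proof}
Let $R'$ arise from $R$ by replacing agent $i$ with a new agent $h$ who has the same ranking $r$. Let $W$ be a profile on further new agents that contains each ranking other than $r$ once. Adding $h$ and $W$ to $R$ gives the same profile as adding $i$ and $W$ to $R'$, and both additions are perfectly uniform. So Uniform Reinforcement gives $\Delta(R)=\Delta(R')$. Every renaming of the agents is a sequence of such replacements, which proves the first claim.

By construction, $\Delta^\circ$ satisfies Anonymity, Uniformity and Uniform Reinforcement. It inherits Neutrality and Inversion Invariance, because $R\mapsto R^\circ$ commutes with renaming proposals and with inversion. The other five axioms constrain only profiles that have a fixed proposal, a pair of clones, or a dominated proposal. As $m\geq3$, some ranking is missing from any such profile $R$, so $\Delta^\circ(R)=\Delta(R)$.
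\end{proof}

\paragraph{Varying the set of proposals.}
A \emph{variable-agenda DSF} specifies a DSF for every nonempty finite subset $X$ of an infinite universe of proposals. It satisfies one of the axioms above, or is trivial, if this holds for every $X$. We write $R-x$ for $R$ with proposal $x$ deleted.

\begin{axiom}[Spoiler Independence]
If $x$ and $x'$ are clones in $R$ and $y\notin\{x,x'\}$, then $y\in\Delta(R)$ if and only if $y\in\Delta(R-x')$.
\end{axiom}

\begin{axiom}[Homogeneity]
$\Delta(R\oplus R')=\Delta(R)$ whenever $R'$ is a copy of $R$ on a disjoint electorate.
\end{axiom}

\begin{axiom}[Clone Equality]
Of any two clones in $R$, either both or neither belong to $\Delta(R)$.
\end{axiom}

\noindent
Spoiler Independence is one of the two conditions of \citet{Tideman1987}, restricted to pairs of clones. It makes no demand about the clones themselves. Homogeneity is standard. Clone Equality is the strong form of Clone Consistency that \citet{Endriss2025} mentions but does not impose.

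\section{Impossibility Results}\label{sec:results}

We first locate the conflict between Clone Consistency and Position Unanimity exactly. We then turn to other combinations of axioms, to profile-index-based DSFs, and to Weak Position Unanimity.

\paragraph{Clone Consistency.}
Part~(a) of our main theorem contains Theorem~7 of \citet{Endriss2025}. Part~(b) shows that no further profile can be added to it.

\begin{theorem}\label{thm:main}
Let $m\geq3$.
\begin{enumerate}
\item[(a)] Every DSF that satisfies Anonymity, Neutrality and Clone Consistency violates Position Unanimity at every balanced profile.
\item[(b)] There is a DSF that satisfies these three axioms and violates Position Unanimity at no other profile. It can be computed in polynomial time, and it also satisfies Uniformity, Profile Unanimity, Weak Position Unanimity and Uniform Reinforcement.
\end{enumerate}
\end{theorem}

\begin{proof}
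(a) Let $R$ be balanced, and hence not unanimous. Take any $x\in\Delta(R)$. If $x$ is fixed, we are done. Otherwise $x$ is a non-central member of some reversible block $K_j$. Choose a symmetry $\rho_J$ with $j\in J$. By Anonymity and Neutrality, $\rho_J(x)\in\Delta(R)$. The centre of $K_j$ lies strictly between $x$ and $\rho_J(x)$, so these are distinct non-clones. By Proposition~\ref{prop:cc}, $\Delta(R)$ contains a fixed proposal.

(b) Define $\Delta(R)$ by three cases, which are exhaustive and mutually exclusive by Proposition~\ref{prop:block}.
\begin{enumerate}
\item If $R$ has a free chain, find the proposals of highest rank variance among those in free chains, and return the union of their chains.
\item If $R$ is unanimous or balanced, return $X$.
\item If $R$ is any other block profile, then by Proposition~\ref{prop:rep} there is a reversible block on which all representatives agree. Take the topmost such block, and return only the proposal that the representatives rank first within it.
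\end{enumerate}
No case refers to the names of agents or proposals, so $\Delta$ is anonymous and neutral. Every outcome is a union of chains or a singleton, so $\Delta$ satisfies Clone Consistency by Proposition~\ref{prop:cc}. No fixed proposal is selected in Case~1, by the definition of a free chain. None is selected in Case~3, as the ends of a reversible block are not fixed. So Position Unanimity fails only at balanced profiles. In view of Case~2, Profile Unanimity and Weak Position Unanimity hold.

Now pass to $\Delta^\circ$, which satisfies all seven axioms by Proposition~\ref{prop:ur}. It agrees with $\Delta$ at every profile with a fixed proposal, so it too violates Position Unanimity only at balanced profiles. Finally, $R^\circ$ is found by counting the rankings that occur in $R$, and chains, blocks, rank variances and the lists $M_i$ can all be computed in time polynomial in $m$ and $|N|$.
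\end{proof}

\noindent
The theorem decides the effect of every domain restriction. By a \emph{domain} we mean a set of profiles that is closed under renaming agents and proposals.

\begin{corollary}\label{cor:domain}
Let $m\geq3$. Anonymity, Neutrality, Clone Consistency and Position Unanimity can be jointly satisfied on a domain if and only if it contains no balanced profile. On the domain of all profiles with exactly $n$ agents, this is the case if and only if $n$ is odd.
\end{corollary}

\begin{proof}
The proof of part~(a) uses only $R$ and its renamings, and the DSF of part~(b) can be restricted to any domain. This gives the first claim.

A balanced profile has a symmetry $\rho_J$ with $J\neq\emptyset$. This is an involution that changes every ranking, so it groups the rankings into pairs of equal multiplicity. Hence $n$ is even. Conversely, for even $n$, let half of the agents begin with $abc$ and half with $cba$, and let all of them continue in the same way. This profile is balanced.
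\end{proof}

\noindent
Balanced profiles are rare. A block profile is determined by one agent's ranking, the block boundaries, and the reversible blocks on which each other agent disagrees with her. So at most $m!\cdot2^{m-1}\cdot2^{\lfloor m/3\rfloor(n-1)}$ of the $(m!)^n$ profiles on a given electorate of size $n$ are balanced. Case~3 of our DSF, which is merely a tie-breaking device, is confined to the same small set. In Case~1, any other anonymous and neutral score could replace rank variance without affecting the axioms.

\paragraph{Other combinations of axioms.}
We can now list all impossibility theorems that can be formed from Axioms~1--10.

\begin{theorem}\label{thm:list}
Let $m\geq3$. A subset of Axioms~1--10 is satisfied by no DSF if and only if it contains one of the following combinations:
\begin{enumerate}
\item[(i)] Pareto Efficiency and one of Profile Unanimity, Position Unanimity, Weak Position Unanimity and Inversion Invariance;
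\item[(ii)] Neutrality, Clone Consistency, Position Unanimity, and one of Anonymity and Uniform Reinforcement;
\item[(iii)] Neutrality, Clone Consistency, Position Unanimity and Inversion Invariance, provided $m\neq4$;
\item[(iv)] Neutrality, Clone Consistency, Pareto Efficiency, and one of Anonymity and Uniform Reinforcement, provided $m\geq4$.
\end{enumerate}
\end{theorem}

\noindent
The conflicts in~(i), and the one in~(ii) with Anonymity, are essentially those found by \citet{Endriss2025}.

\begin{proof}
We first show that each combination is inconsistent. By Proposition~\ref{prop:ur}, we may assume Anonymity in (ii) and~(iv).

(i) At a one-agent profile, Pareto Efficiency forces us to select only the top proposal. This contradicts each of Profile Unanimity, Weak Position Unanimity and Inversion Invariance. At a non-unanimous profile with a common top proposal it forces us to select that proposal, contradicting Position Unanimity.

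(ii) This follows from Corollary~\ref{cor:domain}.

(iii) Let $r=a_1\cdots a_m$, and let $\sigma$ map each $a_j$ to $a_{m+1-j}$. For odd $m$, let $r'$ be the reverse of $r$. For even $m\geq6$, obtain $r'$ from $r$ by reversing its first three entries and also its last three entries. Let $R$ be any profile in which exactly the rankings $r$ and $r'$ occur. It is a non-unanimous block profile, and $\sigma(R)$ is its inversion, agent by agent. So Neutrality and Inversion Invariance give $\sigma(\Delta(R))=\Delta(R)$.

By Position Unanimity, $\Delta(R)$ thus contains two non-fixed proposals $a_j$ and $a_{m+1-j}$ with $j\leq m/2$. They are not clones. For odd $m$ the middle proposal separates them. For even $m$ we have $j\in\{1,3\}$, and $a_2$ separates them in $r$ or in $r'$. By Proposition~\ref{prop:cc} a fixed proposal is selected, a contradiction.

(iv) Let one agent begin with $aa'bb'$ and a second with $bb'aa'$, and let both continue in the same way. Only $a$ and $b$ are undominated. Exchanging $a$ with $b$ and $a'$ with $b'$ is a symmetry, so the outcome is $\{a,b\}$. As $a'$ is a clone of $a$ while $b$ is not, Clone Consistency fails.

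For the converse, let $\mathcal A$ be a set of axioms containing none of these combinations. We exhibit a DSF satisfying $\mathcal A$, using Propositions~\ref{prop:cc} and~\ref{prop:ur} throughout. Suppose first that $\mathcal A$ omits Pareto Efficiency.
\begin{itemize}
\item If $\mathcal A$ omits Position Unanimity, take the trivial DSF.
\item If $\mathcal A$ omits Clone Consistency, return $X$ at unanimous profiles and all non-fixed proposals elsewhere, and take the reduction.
\item If $\mathcal A$ omits Neutrality, return $X$ at unanimous profiles and the alphabetically first non-fixed proposal elsewhere, and take the reduction.
\item Otherwise $\mathcal A$ omits Anonymity and Uniform Reinforcement, and it omits Inversion Invariance unless $m=4$. Return $X$ at unanimous profiles, and the union of all free chains if there is a free chain. At the remaining block profiles, consult the lowest-numbered agent. If $m\neq4$, return her first choice within $K_1$. If $m=4$, the blocks are a triple and a singleton $\{z\}$, and we return the unique neighbour of $z$ in her ranking. For $m=4$, none of these choices is affected by inversion.
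\end{itemize}
Now suppose that $\mathcal A$ includes Pareto Efficiency, so that it omits the other four axioms named in~(i).
\begin{itemize}
\item If $\mathcal A$ omits Clone Consistency, return all undominated proposals and take the reduction.
\item If $\mathcal A$ omits Neutrality, return the alphabetically first undominated proposal and take the reduction.
\item If $\mathcal A$ omits Anonymity and Uniform Reinforcement, return $X$ at perfectly uniform profiles and the top choice of the lowest-numbered agent elsewhere.
\item Otherwise $m=3$. Return all undominated proposals, except that, if there are exactly two of them and the third proposal $z$ is a clone of one, return only that one. This is well defined. If $z$ were a clone of both undominated proposals $x$ and $y$, then both $xzy$ and $yzx$ would occur, and $z$ would be undominated. Every outcome is a singleton or a union of chains. Again take the reduction.\qedhere
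\end{itemize}
\end{proof}

\noindent
The argument for~(iii) works on every electorate with at least two agents. So for $m\neq4$, an odd electorate of three or more agents no longer helps once Inversion Invariance is required.

\paragraph{Profile-index-based measures.}
Theorem~6 of \citet{Endriss2025} says that $\Delta_\delta$ violates Position Unanimity at some profile whenever $\delta$ is neutral. Here the failure extends far beyond balanced profiles.

Call a profile \emph{nested around $x$} if the other proposals can be enumerated as $y_1,\ldots,y_{m-1}$ so that every agent lists those above $x$ by increasing index and those below $x$ by decreasing index.

\begin{theorem}\label{thm:index}
Let $\delta$ be a neutral profile index, let $x\in X$, and let $N$ be an electorate. For each $i\in N$ choose any set $T_i\subseteq X\setminus\{x\}$. Let $\mathcal C$ be the set of profiles on $N$ in which each agent $i$ ranks exactly the members of $T_i$ above~$x$.
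\begin{enumerate}
\item[(a)] There is a profile $R\in\mathcal C$ with $x\in\Delta_\delta(R)$.
\item[(b)] If all $T_i$ have the same size and $\Delta_\delta$ satisfies Weak Position Unanimity, then every $R\in\mathcal C$ that is nested around $x$ minimises $\delta(R^{\hat x})$ over $\mathcal C$ and has $\Delta_\delta(R)=X$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $R\in\mathcal C$ put $f(R)=\delta(R^{\hat x})$. For $y\neq x$, let $\mu_y(R)\in\mathcal C$ be the profile in which every agent has moved $y$ next to $x$, keeping it on the same side of $x$. We claim that
\begin{equation}\label{eq:move}
\delta(R^{\hat y})=f(\mu_y(R)).
\end{equation}
Indeed, $R$ and $\mu_y(R)$ differ only in the placement of $y$, so $R^{\hat y}=\mu_y(R)^{\hat y}$. As $x$ and $y$ are clones in $\mu_y(R)$, exchanging their names turns $\mu_y(R)^{\hat y}$ into $\mu_y(R)^{\hat x}$. (This is the observation behind Endriss's Proposition~4.) Neutrality of $\delta$ now gives~\eqref{eq:move}.

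(a) Let $R$ minimise $f$ over the finite nonempty set $\mathcal C$. By~\eqref{eq:move}, $\delta(R^{\hat y})\geq\delta(R^{\hat x})$ for all $y\neq x$. So $x\in\Delta_\delta(R)$.

(b) Now $x$ is fixed throughout $\mathcal C$. As every minimiser $R$ of $f$ has $x\in\Delta_\delta(R)$, it has $\Delta_\delta(R)=X$. By~\eqref{eq:move}, each $\mu_y(R)$ is then a minimiser too. Applying $\mu_{y_1},\ldots,\mu_{y_{m-1}}$ in this order to any minimiser yields the member of $\mathcal C$ that is nested around $x$ with respect to this enumeration. So that profile is a minimiser.
\end{proof}

\noindent
If the sets $T_i$ have the same size but are not all equal, part~(a) gives a violation of Position Unanimity inside $\mathcal C$. So there are violations for every number $n\geq2$ of agents and every position of $x$ other than first and last. If three distinct sets $T_i$ occur, then $\mathcal C$ does not even contain a block profile.

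Part~(b) extends the impossibility to Weak Position Unanimity for a natural class of indices. Consider any two-agent profile with a common top proposal, below which the two rankings are opposite. Call $\delta$ \emph{sensitive to polarisation} if, in every such profile, swapping two non-top proposals in one ranking strictly lowers $\delta$. Average Kendall tau distance is an example.

\begin{corollary}
If $m\geq4$ and $\delta$ is neutral and sensitive to polarisation, then $\Delta_\delta$ violates Weak Position Unanimity.
\end{corollary}

\begin{proof}
Let $t=\lfloor(m-1)/2\rfloor$, $T_1=\{y_1,y_3,\ldots,y_{2t-1}\}$ and $T_2=\{y_2,y_4,\ldots,y_{2t}\}$. In the corresponding nested profile $R$, the two agents rank $X\setminus\{x\}$ in opposite orders. Agent~1 ranks at least two proposals below $x$. Swapping two of them keeps the profile in $\mathcal C$ and lowers $\delta(R^{\hat x})$. By Theorem~\ref{thm:index}(b), Weak Position Unanimity fails.
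\end{proof}

\noindent
It would not suffice to assume that $\delta$ is non-constant. Let $\delta$ count the distinct rankings in a profile, a diversity index considered by \citet{HashemiEndriss2014}. Moving a proposal to the top never raises this number, and moving a fixed proposal preserves it. So $\Delta_\delta$ satisfies Weak Position Unanimity. It is not trivial: for two rankings that differ by one adjacent swap, it returns the swapped pair.

\paragraph{Weak Position Unanimity.}
By Theorem~\ref{thm:main}(b), weakening Position Unanimity admits nontrivial DSFs for any fixed set of proposals. Our last result shows that this route is closed if we also require Homogeneity and Spoiler Independence. Because of these extra assumptions, it complements Endriss's Theorem~7 rather than implying it.

\begin{theorem}\label{thm:weak}
Let $\Delta$ be a variable-agenda DSF that satisfies Weak Position Unanimity and Spoiler Independence.
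\begin{enumerate}
\item[(a)] If $\Delta$ satisfies Anonymity, Neutrality and Clone Consistency, then it selects all proposals at every profile in which each ranking occurs an even number of times. If it also satisfies Homogeneity, then it is trivial.
\item[(b)] If $\Delta$ satisfies Clone Equality, then it is trivial.
\end{enumerate}
\end{theorem}

\begin{proof}
To \emph{split} a proposal $u$ \emph{along} a set $C$ of agents is to add a new proposal that the agents in $C$ rank directly above $u$ and all others rank directly below $u$. We regard both resulting proposals as children of $u$. Under repeated splitting, the descendants of a proposal form an interval in every ranking. By Spoiler Independence, splitting $u$ does not affect whether any other existing proposal is selected.

(a) Let $R$ be a profile on $N=\{1,\ldots,n\}$ in which each ranking occurs an even number of times. Choose a fixed-point-free involution $\tau$ of $N$ with $R_{\tau(i)}=R_i$ for all $i$, and a set $H$ containing exactly one agent from each pair $\{i,\tau(i)\}$. Suppose that some proposal $y$ is not selected at $R$. We shall split proposals other than $y$ until a selected proposal is fixed. As $y$ remains unselected, this contradicts Weak Position Unanimity.

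\emph{Step 1: Splitting.}
Do the following for each proposal $x\neq y$ of $R$. Split $x$ along $H$ into $x^+$ and $x^-$, where $x^+$ is the one that $H$ ranks higher. In round~0, split $x^+$ along $\emptyset$. In round $i=1,\ldots,n$, split every current descendant of $x^+$ along $\{i\}$.

Let $u$ be a descendant of $x^+$ after round $n$. For $i\in N$, the split in round $i$ from which $u$ descends created two branches. Let $D_i(u)$ be the set of proposals in the branch that does not contain $u$, including any added to that branch later. These sets are nonempty and pairwise disjoint, and
\begin{equation}\label{eq:sides}
\text{agent $i$ ranks $D_i(u)$ on one side of $u$, and all others rank it on the other side.}
\end{equation}
Let $P(u)$ be the set of agents $i$ who rank $D_i(u)$ above $u$. In a final round, split each such $u$ along $P(u)$.

Apply the same sequence of splits to $x^-$, with each set $C$ of agents replaced by $\tau(C)$. Let $R^*$ be the profile obtained once all $x\neq y$ have been treated.

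\emph{Step 2: Finding two selected siblings.}
Let $\sigma$ fix $y$ and exchange each descendant of each $x^+$ with the corresponding descendant of $x^-$. Since $\tau(H)=N\setminus H$, we have $\sigma(R^*_i)=R^*_{\tau(i)}$ for all $i$. So $\sigma$ is a symmetry of $R^*$. The set $\Delta(R^*)$ is nonempty, omits $y$, and is invariant under $\sigma$. Hence it contains a descendant $w$ of some $x^+$ together with $\sigma(w)$.

These two are not clones. Otherwise $w$ would come last among the descendants of $x^+$ for the agents in $H$, and first for the other agents. But by round~0 there is a descendant of $x^+$ that all agents rank on the same side of $w$.

By Clone Consistency, the sibling of $w$ from the final round is therefore selected too. Let $u$ be their parent, and write $D_i=D_i(u)$ and $P=P(u)$. Name the two siblings $z$ and $z'$ so that exactly the agents outside $P$ rank $z'$ above $z$. In particular, $z\in\Delta(R^*)$.

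\emph{Step 3: Making $z$ fixed.}
Let $p_i$ be the position of $z$ in $R^*_i$, and let $L=\max_i p_i$. By repeated splitting along $\emptyset$, add
\begin{itemize}
\item $2L$ new descendants of $z'$;
\item $L-p_i$ new proposals to $D_i$, for each $i\in P$;
\item $L+p_i$ new proposals to $D_i$, for each $i\notin P$.
\end{itemize}
Neither $z$ nor $y$ is split, so $z$ is still selected and $y$ is not. Put $S=\sum_{i\notin P}(L+p_i)$. By~\eqref{eq:sides}, a set $D_i$ with $i\in P$ lies above $z$ for agent $i$ only, while a set $D_i$ with $i\notin P$ lies above $z$ for everyone except agent $i$. So the new position of $z$ for agent $h$ is
\[
\begin{array}{ll}
p_h+(L-p_h)+S=L+S & \text{if } h\in P,\\[2pt]
p_h+2L+S-(L+p_h)=L+S & \text{if } h\notin P.
\end{array}
\]
Thus $z$ is fixed, which is the contradiction we sought. The second claim of~(a) follows by doubling an arbitrary profile.

(b) Let $R$ be any profile with an unselected proposal $y$, and index its agents by $1,\ldots,n$. Carry out Step~1 with $x^+=x$, omitting the split along $H$ and everything concerning $x^-$. Some proposal $w\neq y$ is selected at $R^*$, and by Clone Equality so is its sibling from the final round. Name the two $z$ and $z'$ as before. Step~3 then applies unchanged.
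\end{proof}

\noindent
The two requirements on clones do not by themselves force triviality. Call three proposals a \emph{cyclic triple} if some three agents order them as $abc$, $bca$ and $cab$. Select all members of cyclic triples, or all proposals if there is no such triple. A cyclic triple never contains two clones, and it stays cyclic if a member is replaced by a clone. So this nontrivial DSF satisfies Spoiler Independence and Clone Equality, as well as Anonymity, Neutrality and Homogeneity.

\section{Conclusion}

For anonymous and neutral DSFs on a fixed set of at least three proposals, Clone Consistency and Position Unanimity conflict at the balanced profiles and nowhere else. A platform designer who accepts a complete tie at these rare profiles can keep all four axioms at all others. The difficulty is more serious for a designer who derives divisiveness from a neutral profile index, since Position Unanimity then fails much more widely. It is also more serious for one who adds Homogeneity and Spoiler Independence, since even Weak Position Unanimity then leaves only the trivial DSF.

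Our positive results concern selection only. We have not determined whether they extend to functions that rank all proposals by divisiveness, where the requirement on clones would apply at every level of the ranking. It would also be useful to have a characterisation of the neutral profile indices whose DSFs satisfy Weak Position Unanimity.

\begin{thebibliography}{99}

\bibitem[Bubboloni and Gori(2015)]{BubboloniGori2015}
D.~Bubboloni and M.~Gori. Symmetric majority rules. \emph{Mathematical Social Sciences}, 76, 2015.

\bibitem[Colley et~al.(2023)]{ColleyEtAl2023}
R.~Colley, U.~Grandi, C.~Hidalgo, M.~Macedo, and C.~Navarrete. Measuring and controlling divisiveness in rank aggregation. In \emph{Proceedings of IJCAI}, 2023.

\bibitem[Delemazure et~al.(2024)]{DelemazureEtAl2024}
T.~Delemazure, {\L}.~Janeczko, A.~Kaczmarczyk, and S.~Szufa. Selecting the most conflicting pair of candidates. In \emph{Proceedings of IJCAI}, 2024.

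\bibitem[Elkind et~al.(2010)]{ElkindEtAl2010}
E.~Elkind, P.~Faliszewski, and A.~Slinko. Cloning in elections. In \emph{Proceedings of AAAI}, 2010.

\bibitem[Elkind et~al.(2012)]{ElkindEtAl2012}
E.~Elkind, P.~Faliszewski, and A.~Slinko. Clone structures in voters' preferences. In \emph{Proceedings of ACM EC}, 2012.

\bibitem[Endriss(2025)]{Endriss2025}
U.~Endriss. On the difficulty of measuring divisiveness of proposals under ranked preferences. arXiv:2512.24467, version of December 2025.

\bibitem[Geist and Endriss(2011)]{GeistEndriss2011}
C.~Geist and U.~Endriss. Automated search for impossibility theorems in social choice theory: Ranking sets of objects. \emph{Journal of Artificial Intelligence Research}, 40, 2011.

\bibitem[Hashemi and Endriss(2014)]{HashemiEndriss2014}
V.~Hashemi and U.~Endriss. Measuring diversity of preferences in a group. In \emph{Proceedings of ECAI}, 2014.

\bibitem[Moulin(1983)]{Moulin1983}
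H.~Moulin. \emph{The Strategy of Social Choice}. North-Holland, 1983.

\bibitem[Navarrete et~al.(2024)]{NavarreteEtAl2024}
C.~Navarrete, M.~Macedo, R.~Colley, et~al. Understanding political divisiveness using online participation data from the 2022 French and Brazilian presidential elections. \emph{Nature Human Behaviour}, 8, 2024.

\bibitem[Ouaguenouni et~al.(2026)]{OuaguenouniEtAl2026}
M.~Ouaguenouni, F.~Garrido-Lucero, U.~Grandi, C.~Hidalgo, and M.~Tydrichova. Efficient elicitation of collective disagreements. arXiv:2605.19521, 2026.

\bibitem[Saari(1999)]{Saari1999}
D.~G. Saari. Explaining all three-alternative voting outcomes. \emph{Journal of Economic Theory}, 87, 1999.

\bibitem[Tideman(1987)]{Tideman1987}
T.~N. Tideman. Independence of clones as a criterion for voting rules. \emph{Social Choice and Welfare}, 4, 1987.

\bibitem[Xia(2022)]{Xia2022}
L.~Xia. Most equitable voting rules. arXiv:2205.14838, 2022.

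\bibitem[Xia(2024)]{Xia2024}
L.~Xia. Computing most equitable voting rules. arXiv:2410.04179, 2024.

\end{thebibliography}

\end{document}
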